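# Critical width changes the power-law exponents of learned representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakamuta and Teramae showed how a two-layer linear network turns an input exponent $\alpha$ and a teacher exponent $\beta$ into exponents of its hidden spectrum. Their network is infinitely wider than its output. We ask what happens when the width only matches the output dimension. For every depth $L$, with Gaussian initialization and all layers trained, we determine the large-width spectrum of each hidden layer up to constant factors. In a square network, weak learned modes in layer $\ell$ have exponent $\alpha+\frac{\ell+1}{L+1}\beta$. For two layers, $\alpha+2\beta/3$ thus replaces $\alpha+\beta$. Two new transient exponents also appear: $(2-\ell/L)\alpha+\beta$, and $(1-\ell/L)\alpha$, which is flatter than the input. One formula describes these regimes and their crossover to the wide network. It requires a condition on the first-layer initialization that is necessary up to a logarithm.

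## 1 Introduction

The covariance spectra of neural representations are often close to power laws, both in cortex (Stringer et al., 2019) and in language models (Li et al., 2025). Nakamuta and Teramae (2026) gave a solvable account of how training sets the exponent. In a two-layer linear network with aligned input and teacher, they found four values: $\alpha$, $3\alpha+\beta$, $\alpha+\beta$ and $\alpha+\beta/2$. The value $\alpha+\beta$ belongs to weak teacher modes, which the first layer learns almost alone.

Their analysis makes two demands on the output dimension $P$. It must be large, because otherwise few eigenvalues can be reshaped. It must also be negligible compared with the width $N$. An ordinary network with layers of equal size meets the first demand and violates the second. Do the exponents survive in such a network?

We show that $\alpha+\beta$ does not. A square Gaussian matrix has arbitrarily small singular values in the large-width limit. The upper layers therefore end up sharing the work on every mode, however weak, and this changes the exponents.

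### 1.1 Our contributions

1. **Modes decouple at proportional width.** Each eigenvalue is governed by a deterministic single-mode flow (Result 3.1).
2. **One formula gives the spectrum of every hidden layer.** Its constants are uniform in rank, time, initialization scale and width ratio (Result 3.2).
3. **Square networks have three new exponents.** We locate their regions and determine how much extra width restores $\alpha+\beta$ (Results 3.3 and 3.4).

### 1.2 Related Works

**Power-law representation spectra.** The closest work is Nakamuta and Teramae (2026), which treats $L=2$ and $P/N\to0$. Paquette et al. (2026) prove that untrained polynomial features inherit the input exponent up to logarithms.

**Dynamics of linear networks.** Closed-form solutions use aligned or isotropically imbalanced weights (Saxe et al., 2014; Dominé et al., 2025). Tu et al. (2024) obtain closed equations for Gaussian weights at very large width. Martin et al. (2026) solve a two-layer model with all dimensions proportional, for whitened inputs and orthogonal initialization. They leave aside the case where the width equals the teacher rank. Gaussian initialization at proportional width appears in studies of loss curves (Bordelon and Pehlevan, 2025; Watanabe et al., 2026) and weight spectra (Lauditi et al., 2026). We know of no earlier derivation of the exponents above.

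**Small singular values.** Near-singular square matrices cause slow learning and large weights at the interpolation threshold of linear regression (Advani et al., 2020). Gaussian initialization can also slow down narrow, very deep networks (Hu et al., 2020). Here the near-singular matrices are themselves trained, and we determine where their motion stops the growth of the representation.

**Borrowed tools.** The operators of Result 3.1 are the Fock-space model of Gaussian matrices (Voiculescu, 1991). Chizat et al. (2022) built a limit of this kind for single-output linear networks. We derive ours by Gaussian conditioning (Bayati and Montanari, 2011; Bolthausen, 2014). Time-weighted energies and Łojasiewicz's path-length argument are also standard. The main new work is Theorem 2.

## 2 Setting

Fix $L\ge2$. The student and teacher are
$$f(x)=W_L\cdots W_1x,\qquad y(x)=\Theta x,\qquad x\sim\mathcal N(0,\Lambda).$$
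Inputs and outputs have dimension $P$, and all hidden layers have width $N\ge P$. We take
$$N\to\infty,\qquad 1-P/N\to\kappa\in[0,1).$$
Square networks have $\kappa=0$. The matrices $\Lambda$ and $\Theta$ are diagonal, with positive entries $\lambda_k$ and $\theta_k$ given by
$$\lambda_k=\lambda_0k^{-\alpha},\qquad \theta_k^2=\mu_k=\mu_0k^{-\beta},\qquad \alpha,\beta>0.$$

The initial weights are independent centered Gaussians, with variance $\sigma^2/N$ in $W_1$ and $1/N$ elsewhere. We allow $\sigma=0$. All layers follow gradient flow on $\frac12\mathbb E|f(x)-y(x)|^2$. The spectrum of hidden layer $\ell\in\{1,\dots,L-1\}$ is that of
$$M_\ell(t)=\Lambda^{1/2}(W_\ell\cdots W_1)^\top(W_\ell\cdots W_1)\Lambda^{1/2}.$$

For $L=2$, this is the model of Nakamuta and Teramae in different units. Divide their weights by $\sigma_a\sqrt N$, multiply their teacher by $\gamma_0/\sigma_a^2$, and multiply their time by $\sigma_a^2/\gamma_0^2$. Then $\sigma=\sigma_w/\sigma_a$. As in their work, the limit $N\to\infty$ is taken first.

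## 3 Results

### 3.1 Modes decouple at proportional width

Consider the finite walks on $\{1,\dots,L\}$ that start at $1$ or $L$ and have steps $\pm1$. Let $\mathcal H_j$ be the real Hilbert space whose orthonormal basis is the set of walks ending at $j$. Denote the two walks of length zero by $\xi\in\mathcal H_1$ and $e\in\mathcal H_L$.

For $2\le j\le L$, appending an up-step defines an isometry $U_j:\mathcal H_{j-1}\to\mathcal H_j$. Appending a down-step defines an isometry $V_j:\mathcal H_j\to\mathcal H_{j-1}$. Set
$$W_j^0=a_jU_j+V_j^*,\qquad a_L=\sqrt{1-\kappa},\qquad a_j=1\quad(j<L).$$

Given $w\in\mathcal H_1$ and operators $W_j:\mathcal H_{j-1}\to\mathcal H_j$, define forward and backward signals by
$$h_1=w,\quad h_j=W_jh_{j-1},\qquad g_L=r=\theta e-h_L,\quad g_{j-1}=W_j^*g_j.$$
The *single-mode flow* is the gradient flow of $\frac12|r|^2$ in a time variable $\tau$:
$$\dot w=g_1,\quad \dot W_j=g_jh_{j-1}^*,\qquad w(0)=\sigma\xi,\quad W_j(0)=W_j^0.\tag{1}$$
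We write $h_\ell(\tau;\theta)$ for its forward signals.

**Theorem 1** (Appendix A). *For fixed $k,\ell,t$, the $k$-th largest eigenvalue of $M_\ell(t)$ converges in probability. Its limit $\rho_k^{(\ell)}(t)$ is the $k$-th largest of the numbers $\lambda_i|h_\ell(\lambda_it;\theta_i)|^2$, $i\ge1$.*

### 3.2 One formula gives the spectrum of every hidden layer

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants depend only on $L$ unless stated otherwise.

**Theorem 2** (Appendices B–D). *There are $c,C>0$, depending only on $L$, with the following property. Let $0<\theta\le c$ and $\tau\ge0$, and put*
$$\eta=\max\left\{(1+\tau)^{-1/L},\ \kappa,\ \theta^{2/(L+1)}\right\}.$$
*If*
$$\sigma^2\log(2/\eta)\le c\,\eta,\tag{2}$$
*then for $1\le\ell\le L-1$,*
$$|h_\ell(\tau;\theta)|^2\asymp\sigma^2\eta^\ell+\theta^2\min(1,\tau)^2\,\eta^{\ell-L}.\tag{3}$$
*Moreover, $|r(\tau)|\le C(\sigma+\theta)\exp(-\eta^L\tau/C)$.*

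Let $\eta_k(t)$ be the value of $\eta$ at $(\tau,\theta)=(\lambda_kt,\theta_k)$. Let $k_0$ be the finite number of modes with $\theta_k>c$.

**Corollary 3** (Appendix E). *Suppose that $\eta_k(t)$ satisfies (2) for all $k>k_0$. Then for all $k>k_0$, with constants depending only on $L,\alpha,\beta$,*
$$\rho_k^{(\ell)}(t)\asymp
\underbrace{\sigma^2\lambda_k\,\eta_k(t)^\ell}_{\text{surviving initialization}}
+\underbrace{\lambda_k\mu_k\min(1,\lambda_kt)^2\,\eta_k(t)^{\ell-L}}_{\text{teacher component}}.\tag{4}$$

Condition (2) always holds for $\sigma=0$. For small $\sigma>0$, it holds whenever $\eta$ exceeds a sufficiently large multiple of $\sigma^2\log(1/\sigma)$. At $\kappa=0$, formula (3) is false once $\eta\ll\sigma^2\le1$ (Appendix F).

The following heuristic explains $\eta$; the proofs do not use it. A product of $L-1$ square Gaussian matrices has a fraction of order $x^{1/L}$ of its squared singular values below $x$ (Penson and Życzkowski, 2011). By time $\tau$, the first layer has therefore fitted all but a fraction $\eta=\tau^{-1/L}$ of the target. In doing so it inflates $|h_{L-1}|^2$ to $\theta^2/\eta$. This quantity is the rate at which the last layer learns. It catches up with the first-layer rate $1/\tau=\eta^L$ when $\eta^{L+1}=\theta^2$.

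### 3.3 Square networks have three new exponents

Set $\kappa=0$, $\tau_k=\lambda_kt$ and $T_k=\mu_k^{-L/(L+1)}$. By Theorem 2, the residual of mode $k$ decays exponentially once $\tau_k$ exceeds $T_k$. Formula (4) divides the $(k,t)$ plane into five regions.

| Region | Conditions | Order of $\rho_k^{(\ell)}$ | Exponent | $L=2$ |
|---|---|---|---|---|
| Initialization | $\tau_k\le1,\ \mu_k\tau_k^2\le\sigma^2$ | $\sigma^2\lambda_k$ | $\alpha$ | $\alpha$ |
| Early steepening | $\tau_k\le1,\ \mu_k\tau_k^2\ge\sigma^2$ | $t^2\lambda_k^3\mu_k$ | $3\alpha+\beta$ | $3\alpha+\beta$ |
| **Flattening** | $1\le\tau_k\le T_k,\ \mu_k\tau_k\le\sigma^2$ | $\sigma^2t^{-\ell/L}\lambda_k^{1-\ell/L}$ | $(1-\frac\ell L)\alpha$ | $\alpha/2$ |
| **Slow growth** | $1\le\tau_k\le T_k,\ \mu_k\tau_k\ge\sigma^2$ | $t^{1-\ell/L}\lambda_k^{2-\ell/L}\mu_k$ | $(2-\frac\ell L)\alpha+\beta$ | $3\alpha/2+\beta$ |
| **Learned** | $\tau_k\ge T_k$ | $\lambda_k\mu_k^{(\ell+1)/(L+1)}$ | $\alpha+\frac{\ell+1}{L+1}\beta$ | $\alpha+2\beta/3$ |

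In the last row, (2) ensures that the teacher component dominates up to a constant. If ranks $k$ and $bk$ lie in one region, the negative log–log slope between them equals the listed exponent up to $O(1/\log b)$.

Every region can span an arbitrarily large ratio of ranks. The boundaries $\tau_k=T_k$ and $\tau_k=1$ lie at
$$k_{\rm learn}\propto t^{1/(\alpha+L\beta/(L+1))},\qquad k_{\rm start}\propto t^{1/\alpha}.$$

- For $\sigma=0$ and large $t$, increasing rank passes through the learned, slow-growth and early-steepening regions.
- Alternatively, choose $\sigma^2=\mu_k\tau_k$ at a rank $k$ that is a power of $t$ strictly between the two boundaries. Then $\sigma^2$ is smaller than $\min_i\eta_i(t)$ by a power of $t$, so (2) holds for large $t$. Increasing rank passes through the learned, slow-growth, flattening and initialization regions.

In the infinitely wide two-layer network, every exponent is at least $\alpha$. Flattening is possible here because the random initial output no longer vanishes. Training must erase it, and does so fastest in the leading input modes.

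### 3.4 Extra width restores the wide-network exponent

For $\kappa>0$ and $\sigma=0$, formula (4) gives, for each $k>k_0$ and all sufficiently large $t$,
$$\rho_k^{(\ell)}(t)\asymp\lambda_k\min\left\{\mu_k^{(\ell+1)/(L+1)},\ \kappa^{\ell-L}\mu_k\right\}.$$
The new learned exponent persists up to rank $(\mu_0/\kappa^{L+1})^{1/\beta}$, and $\alpha+\beta$ takes over beyond it. For $\kappa$ bounded away from zero, $\eta_k\asymp1$. We then recover the three weak-mode exponents of Nakamuta and Teramae, at every depth.

## 4 Conclusion

The exponents of a learned representation depend on the ratio of width to output dimension. When that ratio is one, a weak mode first grows slowly and is then completed with the help of the upper layers. The resulting exponent $\alpha+\frac{\ell+1}{L+1}\beta$ increases with the layer index.

Our estimates hold up to constant factors, so they determine slopes over wide ranges of ranks and do not give pointwise derivatives. They exclude the finitely many strong modes, which contain the $\alpha+\beta/2$ region of the wide theory. Bottlenecks with $N<P$, times beyond condition (2), and finite-$N$ error rates remain open.

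**Reproducibility statement.** All results are proved in the appendices. No numerical evidence is used.

## Appendix

The flow (1) has a polynomial vector field in $w$ and the Hilbert–Schmidt operators $W_j-W_j^0$. Its speed $v$ satisfies
$$v^2=|g_1|^2+\sum_{j=2}^L|g_j|^2|h_{j-1}|^2=-\frac{d}{d\tau}\frac{|r|^2}{2}.\tag{5}$$
From the definitions,
$$W_L^0\cdots W_2^0\,\xi=a_LU_L\cdots U_2\,\xi\perp e,\qquad (W_L^0\cdots W_2^0)^*e=V_2\cdots V_L\,e.\tag{6}$$
Thus $\theta^2\le|r(0)|^2\le\theta^2+\sigma^2$. By (5), the path length up to time $\tau$ is at most $\sqrt\tau\,|r(0)|$, so the solution is global. States with $r=0$ are stationary, so by uniqueness $r$ never vanishes.

### A Reduction to independent modes

All limits in this appendix are in probability. With probability tending to one, $\|W_1(0)\|\le3\sigma$ and $\|W_j(0)\|\le3$ for $j\ge2$.

**An asymptotically orthonormal family.** Fix $n$ and take $n$ copies of the walk model. We assign a finite-dimensional vector $z_\gamma$ to each walk $\gamma$. In copy $k$, let $z_e$ be the $k$-th basis vector of $\mathbb R^P$. Write the $k$-th column of $W_1(0)$ as $\sigma z_\xi$, with independent vectors $z_\xi\sim\mathcal N(0,I/N)$. Define the others one at a time, in order of length, by
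$$W_j(0)z_\gamma=a_jz_{U_j\gamma}+z_{V_j^*\gamma},\qquad W_j(0)^\top z_\gamma=z_{V_j\gamma}+a_jz_{U_j^*\gamma},\tag{7}$$
where $z_0=0$. We show by induction that every finite subfamily is asymptotically orthonormal.

Consider the step that applies $W=W_j(0)$ to $z_\gamma$. Let $\mathcal X$ and $\mathcal Y$ be the spans of the vectors to which $W$ and $W^\top$ have already been applied. By induction, $\Pi_{\mathcal X}z_\gamma\to0$. For each $z_{\gamma'}$ spanning $\mathcal Y$,
$$\langle z_{\gamma'},Wz_\gamma\rangle=\langle z_{V_j\gamma'}+a_jz_{U_j^*\gamma'},z_\gamma\rangle\to\mathbf 1_{\gamma=V_j\gamma'},$$
because $z_{U_j\gamma}$ has not yet been constructed. Hence $\Pi_{\mathcal Y}Wz_\gamma=z_{V_j^*\gamma}+o(1)$, and
$$a_jz_{U_j\gamma}=\Pi_{\mathcal Y}^\perp W\Pi_{\mathcal X}^\perp z_\gamma+o(1).$$
Conditionally on the earlier steps, the block $\Pi_{\mathcal Y}^\perp W\Pi_{\mathcal X}^\perp$ still has independent Gaussian entries of variance $1/N$. The right side therefore has norm tending to $a_j$ and is asymptotically orthogonal to all earlier vectors. For a step applying $W^\top$, the same argument gives the known part $a_jz_{U_j^*\gamma}$ and a new part of norm tending to one.

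**Finitely many modes.** In the loss, set $\lambda_k=0$ for $k>n$. The initial loss is then bounded in $N$. So is the path length on $[0,t]$, as in (5). On operator-norm balls, the vector field is bounded and Lipschitz with constants independent of dimension. Euler's scheme therefore converges uniformly in $N$. It also converges in the direct sum of the $n$ walk models.

By (7), after a fixed number of Euler steps, the signals of the first $n$ modes are finite combinations of the $z_\gamma$. For $j\ge2$, each $W_j-W_j(0)$ is a finite combination of the $z_\gamma z_{\gamma'}^\top$. The coefficients are polynomials in the inner products, and the same polynomials describe the walk model.

Let $N\to\infty$ and then let the step size vanish. The inner products of the signals and the operator norms of the weight increments converge to their values in the direct sum. There, uniqueness shows that copy $k$ follows (1) with $\theta=\theta_k$ and $\tau=\lambda_kt$. In particular, distinct modes remain orthogonal. The limiting increments thus have operator norm at most $\sqrt{\lambda_1t(\theta_1^2+\sigma^2)}$ throughout $[0,t]$, whatever $n$ is.

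**Removing the truncation.** With probability tending to one, the truncated flow stays in an operator-norm ball whose radius does not depend on $n$. On a slightly larger ball, the full and truncated vector fields differ by $O(\lambda_{n+1})$. For large $n$, Grönwall's inequality keeps the two flows within $O(\lambda_{n+1})$ of each other. Their matrices $M_\ell(t)$ then differ by $O(\lambda_{n+1}^{1/2})$, with constants independent of $n$ and $N$. Weyl's inequality and $n\to\infty$ prove Theorem 1. ∎

### B Inequalities for forward and backward signals

Decompose $x\in\mathcal H_j$ orthogonally as $x^\uparrow+x^\downarrow$, according to the last step of each walk. Count $\xi$ as up and $e$ as down. Put
$$[x]^2=|x^\downarrow|^2+(1-a_j^2)|x^\uparrow|^2,$$
so that $[x]=|x^\downarrow|$ for $j<L$. Then
$$|w^\uparrow|=|\langle w,\xi\rangle|,\qquad |h_L^\uparrow|\le|r|,\qquad [x]\ge\max\{|\langle x,e\rangle|,\sqrt\kappa\,|x|\}\quad(x\in\mathcal H_L).$$

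**Lemma 4.** *If $|y-W_j^0x|\le z$, then*
$$|y|^2+|x^\uparrow|^2\le2|x||y^\uparrow|+(1-a_j^2)|x|^2+2|x|z+z^2.\tag{8}$$
*If $|y-(W_j^0)^*x|\le z$, then*
$$|y|^2+[x]^2\le2|x|[y]+2|x|z+z^2.\tag{9}$$

*Proof.* The range of $U_j$ is the up-part of $\mathcal H_j$, and that of $V_j$ is the down-part of $\mathcal H_{j-1}$. In the first case, $|y-a_jU_jx|\le|x^\downarrow|+z$. Square this and use $\langle y,U_jx\rangle\le|y^\uparrow||x|$ and $|x^\downarrow|^2=|x|^2-|x^\uparrow|^2$. In the second case, square $|y-V_jx|\le a_j|x^\uparrow|+z$ and use $\langle y,V_jx\rangle\le[y]|x|$. ∎

**Lemma 5.** *Let $0<\eta\le1$, and suppose that $\|W_j-W_j^0\|\le K\eta$ for all $j\ge2$. Put*
$$X=|w|+\eta^{-L/2}|h_L^\uparrow|,\qquad Y=|r|+\eta^{-L/2}|g_1|.$$
*With constants depending on $L$ and $K$,*
$$|g_j|\lesssim\eta^{(L-j)/2}Y,\qquad [r]\lesssim\eta^{1/2}Y.\tag{10}$$
*If also $\kappa\le\eta$, then*
$$|h_j|\lesssim\eta^{(j-1)/2}X,\qquad |h_j^\uparrow|\lesssim\eta^{j/2}X.\tag{11}$$

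*Proof.* For (11), set $x_j=\eta^{(1-j)/2}|h_j|$ and $y_j=\eta^{-j/2}|h_j^\uparrow|$. By (8),
$$x_{j+1}^2+y_j^2\le2x_jy_{j+1}+(1+K)^2x_j^2.\tag{12}$$
We prove $y_j\lesssim x_j+y_L$ by downward induction. It is trivial for $j=L$. If it holds for $j+1$, the right side of (12) is at most $\frac12x_{j+1}^2+C(x_j+y_L)^2$. Hence
$$x_{j+1}+y_j\lesssim x_j+y_L.$$
This completes the induction. Iterating the same inequality upward gives $x_j+y_j\lesssim x_1+y_L=X$.

For (10), take $x_j=\eta^{(1-j)/2}|g_{L+1-j}|$ and $y_j=\eta^{-j/2}[g_{L+1-j}]$. These satisfy (12) by (9), and $x_1+y_L\le Y$. ∎

Along the flow, define
$$\Delta(\tau)=\sum_{j\ge2}\int_0^\tau\|\dot W_j\|,\qquad p_j=\int_0^\tau g_j,\qquad I=\max_{j\ge2}\ \eta^{j/2}\int_0^\tau|g_j|.$$
Note that $p_1=w-\sigma\xi$, so $[p_1]\le|w|$.

**Lemma 6.** *If $\max(\Delta,\kappa)\le\eta\le1$, then for $1\le j\le L$,*
$$[p_j]\lesssim\eta^{(1-j)/2}(|w|+I),\qquad \eta|p_1|^2\lesssim I|w|+(\Delta/\eta)I^2,\tag{13}$$
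$$\left|\langle p_j,h_j\rangle-|w|^2+\sigma\langle\xi,w\rangle\right|\lesssim(\Delta/\eta)IX.\tag{14}$$

*Proof.* For $j\ge2$, we have $|p_j|\le\eta^{-j/2}I$ and $|p_{j-1}-(W_j^0)^*p_j|\le\Delta\eta^{-j/2}I$. Thus (9) gives
$$|p_{j-1}|^2+[p_j]^2\le2\eta^{-j/2}I[p_{j-1}]+3\Delta\eta^{-j}I^2.$$
Induction from $[p_1]\le|w|$ gives the first part of (13), and the case $j=2$ gives the second. Next,
$$\langle p_j,h_j\rangle-\langle p_{j-1},h_{j-1}\rangle=\int_0^\tau\big\langle g_j(u),(W_j(\tau)-W_j(u))h_{j-1}(\tau)\big\rangle\,du.$$
By (11), its absolute value is $\lesssim\Delta\,\eta^{-j/2}I\,\eta^{(j-2)/2}X$. Summing over layers gives (14). ∎

### C Upper bounds along the trajectory

Fix a time satisfying (2), and consider the flow up to that time. We will choose constants $\varepsilon\le1$, $B\ge1$, $Q\ge1$ and $c$ in this order, each depending only on $L$. Implicit constants never depend on $c$.

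In Appendices C and D, redefine
$$\eta(\tau)=\max\{(1+\tau)^{-1/L},\eta_*\},\qquad \eta_*=\max\{\kappa,B\theta^{2/(L+1)}\},\qquad T=\eta_*^{-L}-1.$$
For small $c$, we have $\eta_*\le1$. The change enlarges $\eta$ by a factor of at most $B$, so it suffices to prove the conclusions of Theorem 2 with this $\eta$. Condition (2) holds at all times considered, because $\eta^{-1}\log(2/\eta)$ decreases in $\eta$. Put
$$m^2=\eta(\sigma^2+\theta^2\eta^{-L}),\qquad q=\frac{\sigma^2\log(2/\eta)}{\eta}+\frac{\theta^2}{\eta^{L+1}}\le c+B^{-L-1}.$$

In C.1 and C.2, we assume $\Delta\le\varepsilon\eta$ on an initial time interval and prove there that
$$|w|+\eta^{-L/2}|r|+I\lesssim m,\qquad \Delta\lesssim q\eta,\tag{15}$$
with constants independent of $B$. For large $B$ and small $c$, this improves the assumption to $\Delta\le\varepsilon\eta/2$. Since $\Delta(0)=0$, continuity then removes the assumption.

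#### C.1 Times before $T$

Here $s:=1+\tau=\eta^{-L}$. Define
$$\Phi=|p_L|^2+s|w|^2+\tfrac12s^2|r|^2,\qquad Z^2=|w|^2+s|r|^2+s^2|g_1|^2.$$
Then $X\le2Z$ and $Y\le2s^{-1/2}Z$. The flow gives
$$\frac{d|p_L|^2}{d\tau}=2\theta\langle p_L,e\rangle-2\langle p_L,h_L\rangle,\qquad
\frac{d|w|^2}{d\tau}=2\theta\langle r,e\rangle-2|r|^2.$$
Combining these with (5) and (14),
$$\dot\Phi\le-Z^2+2\sigma\langle\xi,w\rangle+2s\theta\langle r,e\rangle+2\theta\langle p_L,e\rangle+C\varepsilon IZ.$$
The three inner-product terms are $\lesssim m(Z+I)$, by (11), (10) and (13) respectively. Young's inequality gives
$$\dot\Phi\le-\tfrac12Z^2+C(m^2+mI+\varepsilon^2I^2).\tag{16}$$

Let $H<\infty$ be the supremum of $(sm^2)^{-1}\int_0^\tau Z^2$ over the interval considered. Divide $[0,\tau]$ into the nonempty blocks
$$J_i=\{u\ge0:2^{-i-1}s<1+u\le2^{-i}s\},\qquad i\ge0.$$
A subscript $i$ denotes a value at the right endpoint of $J_i$. Since $\int_{J_i}Z^2\le Hs_im_i^2$, inequality (10) and Cauchy–Schwarz give
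$$\int_{J_i}|g_j|\lesssim\sqrt H\,\eta_i^{-j/2}m_i=\sqrt H\,s_i^{(j-1)/(2L)}(\sigma^2+\theta^2s_i)^{1/2}.$$
For $j\ge2$, the right side decreases geometrically in $i$. Hence $I\lesssim\sqrt H\,m$.

We also have $\Phi(0)+\int_0^\tau m^2\lesssim sm^2$, since $L\ge2$. Integrating (16) yields
$$\Phi+\tfrac12\int_0^\tau Z^2\le C(1+\sqrt H+\varepsilon^2H)\,sm^2.$$
For small $\varepsilon$, this forces $H\lesssim1$. The first part of (15) follows.

By Lemma 5,
$$\dot\Delta\lesssim\eta^{(L-2)/2}XY.\tag{17}$$
Here the right side is $\lesssim\eta^{L-1}Z^2$, so its integral over $J_i$ is $\lesssim\sigma^2+\theta^2s_i$. There are $O(\log(2/\eta))$ blocks, which gives $\Delta\lesssim q\eta$.

#### C.2 Times after $T$, when $\eta_*=\kappa$

Now $\eta=\kappa$, and $m$ and $q$ are constant. Apply (10) with $\varepsilon\kappa$ in place of $\eta$:
$$\sqrt\kappa\,|r|\le[r]\le C\sqrt{\varepsilon\kappa}\left(|r|+(\varepsilon\kappa)^{-L/2}|g_1|\right).$$
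Fix $\varepsilon$ small enough for C.1 and so that $C\sqrt\varepsilon\le\frac12$. Then $|g_1|\gtrsim\eta^{L/2}|r|$, and (5) gives
$$-\frac{d|r|}{d\tau}\ge\frac{|g_1|^2}{|r|}\gtrsim\eta^LY\ge\eta^L|r|.$$
Consequently,
$$\int_T^\tau Y\lesssim\eta^{-L}|r(T)|\lesssim\eta^{-L/2}m.$$
The definition of $Y$ gives $\int_T^\tau|g_1|\lesssim m$, and (10) gives $\int_T^\tau|g_j|\lesssim\eta^{-j/2}m$ for $j\ge2$. Since $|r|$ decreases, the first part of (15) persists. By (17), $\Delta(\tau)-\Delta(T)\lesssim m^2/\eta\lesssim q\eta$. This proves (15), and we now fix $B$.

#### C.3 Times after $T$, when $\eta_*>\kappa$

Here $\theta^2\asymp\eta^{L+1}$, and $m\asymp\eta$ by (2). By C.1, $|r|\le|r(T)|\lesssim\theta\sqrt\eta$. For small $c$, it follows that $|h_L|\ge\theta/2$.

Put $R=|h_{L-1}|$. As long as $\Delta\le1$, inequality (8) gives
$$\theta^2/4\le2R|r|+(\eta+3\Delta)R^2,\qquad\text{so}\qquad R\gtrsim\frac{\theta}{\sqrt{\eta+\Delta}}.$$
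Since $v\ge R|r|$, equation (5) implies $-\frac{d}{d\tau}|r|\ge Rv$. As $\Delta$ is nondecreasing,
$$\int_T^\tau v\lesssim\frac{|r(T)|\sqrt{\eta+\Delta(\tau)}}{\theta}\lesssim\sqrt{\eta(\eta+\Delta(\tau))}.$$
Together with $\Delta(\tau)\le\eta+L\int_T^\tau v$, this yields $\Delta\lesssim\eta$ and $\int_T^\tau v\lesssim\eta$. For small $c$, therefore, $\Delta$ never reaches $1$. We conclude that
$$|w|+\eta^{-L/2}|r|\lesssim m,\qquad -\frac{d|r|}{d\tau}\ge R^2|r|\gtrsim\eta^L|r|.$$

#### C.4 Collecting the bounds

The residual bound of Theorem 2 follows from C.2 and C.3, since $\eta^L\tau\le1$ up to time $T$.

Put $\hat\theta=\theta\min(1,\tau)$ and $\hat m^2=\eta(\sigma^2+\hat\theta^2\eta^{-L})$. For $\tau\ge1$, we have $\hat m=m$. For $\tau\le1$, we have $\eta\asymp1$, $\|W_j\|\le3$ and $|g_j|\lesssim\sigma+\theta$. Hence $X+I\lesssim\sigma+\theta\tau\asymp\hat m$ at these times. In all cases,
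$$X\lesssim\hat m,\qquad\Delta\lesssim\eta,\tag{18}$$
and $I\lesssim\hat m$ outside the case of C.3. By (11), $|h_\ell|^2\lesssim\eta^{\ell-1}\hat m^2$. This is the upper bound in (3).

### D Matching lower bounds

We may assume $\hat m>0$. Set
$$x_j=\frac{|h_j|}{\eta^{(j-1)/2}\hat m},\qquad y_j=\frac{|h_j^\uparrow|}{\eta^{j/2}\hat m}.$$
By (11) and (18), these numbers are $\lesssim1$. Inequality (12) then gives
$$x_{j+1}^2+y_j^2\lesssim x_j.\tag{19}$$
We need $x_\ell\gtrsim1$ for all $\ell<L$. By (19), it suffices to show that $x_L\gtrsim1$ or $x_{L-1}\gtrsim1$.

#### D.1 Teacher-dominated modes

Suppose that $\hat\theta^2\eta^{-L}\ge Q\sigma^2$. Then $x_L\asymp|h_L|/\hat\theta$. Let $c_1>0$ be a small constant.

First assume $\sigma\le c_1\hat\theta$. By (6), $|g_1(0)|\ge\theta-C\sigma\ge3\theta/4$. Up to time $\min(1,\tau)$, we have $|\dot g_1|\lesssim\theta$. So $|g_1|\ge\theta/2$ up to time $\min(\tau,\tau_0)$, for a constant $\tau_0\in(0,1]$. Taking $c_1^2\le\tau_0/4$ and using (5),
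$$|r(\tau)|^2\le\theta^2+\sigma^2-\tfrac12\tau_0\theta\hat\theta\le\theta^2-\tfrac14\tau_0\theta\hat\theta.$$
Hence $|h_L|\ge\theta-|r|\ge\tau_0\hat\theta/8$.

If instead $\sigma>c_1\hat\theta$, then $\eta^L\le1/(Qc_1^2)$. For large $Q$, this forces $\tau\ge1$, and Appendix C gives $|r|\lesssim\eta^{L/2}m\lesssim\theta\sqrt\eta$. Fix $Q$ so large that this bound is at most $\theta/2$. Then $|h_L|\ge\theta/2$. In both cases, $x_L\gtrsim1$.

#### D.2 Initialization-dominated modes

Suppose that $\hat\theta^2\eta^{-L}<Q\sigma^2$. Then $\sigma>0$ and $\hat m^2\asymp\sigma^2\eta$. Also $q\lesssim c$: this follows from (2) if $\tau\ge1$, and from (2) and $\theta\le c$ if $\tau\le1$. For small $c$, this excludes the case of C.3, where $q\ge B^{-L-1}$. Therefore $I\lesssim\hat m$ and $\Delta/\eta\lesssim c$.

Let $\zeta=x_{L-1}+\Delta/\eta$. We show that $\zeta\gtrsim1$, and may assume $\zeta\le1$. By (19), $y_{L-1}^2\lesssim\zeta$. For $j\le L-2$, inequality (8) with $a_{j+1}=1$ gives $y_j^2\lesssim y_{j+1}+\zeta$. Hence $y_j\lesssim\zeta^\delta$ for all $j<L$, where $\delta=2^{-L}$.

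We claim that $|w|^2\lesssim\zeta^\delta\hat m^2$. For $L=2$, this follows from $x_1\le\zeta$. For $L\ge3$, splitting into up- and down-parts and using (13) gives
$$|\langle p_{L-1},h_{L-1}\rangle|\le|p_{L-1}||h_{L-1}^\uparrow|+[p_{L-1}]|h_{L-1}|\lesssim(y_{L-1}+x_{L-1})\hat m^2.$$
Also $\sigma|\langle\xi,w\rangle|\le y_1\hat m^2$. The claim now follows from (14) with $j=L-1$.

The second part of (13) then gives $|p_1|^2\lesssim\zeta^{\delta/2}\sigma^2$. Since $\sigma\xi=w-p_1$,
$$\sigma\le|w|+|p_1|\lesssim\zeta^{\delta/4}\sigma.$$
Thus $\zeta\gtrsim1$. Because $\Delta/\eta\lesssim c$, a final choice of small $c$ gives $x_{L-1}\gtrsim1$. This completes the proof of Theorem 2. ∎

### E From mode indices to eigenvalue ranks

Let $F_k$ be the right side of (4), with $\eta$ as defined in Theorem 2. We have
$$\lambda\eta^\ell=\max\left\{\lambda(1+\lambda t)^{-\ell/L},\ \lambda\kappa^\ell,\ \lambda\mu^{\ell/(L+1)}\right\},$$
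$$\mu\eta^{\ell-L}=\min\left\{\mu(1+\lambda t)^{1-\ell/L},\ \mu\kappa^{\ell-L},\ \mu^{(\ell+1)/(L+1)}\right\},$$
where the middle entry of the minimum is infinite if $\kappa=0$. Both expressions are nondecreasing in $\lambda$ and $\mu$, so $F_k$ is nonincreasing in $k$.

By Theorem 2, the $i$-th largest value among the modes $k>k_0$ is $\asymp F_{k_0+i}$. Adding the other $k_0$ modes shifts ranks by at most $k_0$. Hence, for $k>k_0$,
$$F_{2k}\le F_{k+k_0}\lesssim\rho_k^{(\ell)}(t)\lesssim F_k.$$
Doubling $k$ changes $\lambda_k$, $\mu_k$ and $\eta_k$ by factors bounded in terms of $\alpha$ and $\beta$. So $F_{2k}$ is comparable to $F_k$, which proves Corollary 3. ∎

### F Proof that the condition on the initialization is nearly necessary

Let $\kappa=0$ and $0<\sigma\le1$. By (1), the operator $W_2^*W_2-ww^*$ is conserved; this is the usual balance law (Arora et al., 2018). Put $\nu=1-\sigma^2/2$, and consider the unit vector
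$$x=\sqrt{1-\nu^2}\,\sum_{n\ge0}(-\nu)^n(V_2U_2)^n\xi.$$
Then $W_2^0x=(1-\nu)U_2x$. Evaluating the conserved quadratic form at $x$ gives, at all times,
$$|w|^2\ge\langle w,x\rangle^2\ge\sigma^2(1-\nu^2)-(1-\nu)^2\ge\sigma^4/4.$$
For $\ell=1$, the right side of (3) is at most $\sigma^2\eta+\eta^2$. Thus (3) fails as $\eta/\sigma^2\to0$. ∎
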